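# A Randomized O(log n log k)-Competitive Primal-Dual Algorithm for Online Node-Weighted Buy-at-Bulk with Unit Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online non-uniform Buy-at-Bulk with node costs, $k$ unit demands between pairs of nodes of a known undirected $n$-node graph must be routed as they appear. Every node charges a fixed cost when it is first used and a further cost for each demand that crosses it. We give a randomized polynomial-time primal-dual algorithm with competitive ratio $O(\log n\log k)$ against an oblivious adversary. Polylogarithmic ratios were previously known only in quasi-polynomial time. For $\log^2 n\le k\le n^{O(1)}$, we also prove that no randomized algorithm has an asymptotically better ratio, whatever its running time.

## 1 Introduction

Facility Location balances a cost paid once, for opening a resource, against a cost paid by every demand that uses it. *Non-uniform Buy-at-Bulk with node costs* poses this trade-off in an arbitrary undirected network. Each node has its own opening cost and length, and each demand asks for a path between two nodes. We pay for the nodes opened and for the lengths of all paths. The special cases include metric and non-metric Facility Location, Set Cover, node-weighted Steiner Forest, and multicommodity Rent-or-Buy.

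For online metric Facility Location, Fotakis [10] gave an algorithm in which demands hold credit, credit creates potential at nearby points, and a facility opens where the potential exceeds the opening cost. He asked whether primal-dual reasoning of this kind can give a common treatment of related online problems. We develop it for the general problem above, and determine that problem's randomized competitive ratio for $\log^2 n\le k\le n^{O(1)}$.

**Related Work.** Meyerson [18] introduced online metric Facility Location, whose competitive ratio is $\Theta(\frac{\log k}{\log\log k})$ [11]. For Set Cover and non-metric Facility Location, multiplicative updates and randomized rounding give $O(\log n\log k)$ [1, 2]. Korman [16] proved a lower bound of this order for polynomial-time algorithms, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

When all lengths are zero, our problem is node-weighted Steiner Forest. A ratio of $O(\log n\log^2k)$ was obtained by Naor, Panigrahi and Singh [22] for a single sink, and by Hajiaghayi, Liaghat and Panigrahi [15] in general. Borst, Eliáš and Venzin [5] improved it to $O(\log n\log k)$. Node-weighted Rent-or-Buy is studied in [6].

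For Buy-at-Bulk with edge costs, online algorithms were given for uniform cost functions in [4, 13], and for non-uniform costs with a single sink in [19]. The closest work to ours is that of Chakrabarty, Ene, Krishnaswamy and Panigrahi [7], who reduce the multicommodity problem to the single-sink one. For edge costs they obtain a polylogarithmic ratio in polynomial time. For node costs they obtain $O(k^{\varepsilon}\,\mathrm{polylog}\,n)$ in time $n^{O(1/\varepsilon)}$, and a polylogarithmic ratio in quasi-polynomial time. Even after an improvement by Nagarajan and Shen [21], their reduction loses $O(\log^3n)$ on top of three problem-dependent factors.

Offline, Chekuri et al. [8] gave the first polylogarithmic approximation for node costs. Gholami and Hajiaghayi [12] recently obtained $O(\log k)$.

**Contribution.** Our main result is a randomized polynomial-time $O(\log n\log k)$-competitive algorithm for unit demands (Theorem 1). To our knowledge, it is the first polynomial-time algorithm with a polylogarithmic ratio for node costs, even for a single sink. The general problem thus admits the ratio known for Set Cover. The algorithm does not recover the smaller ratios of special cases such as metric Facility Location.

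We also prove an unconditional lower bound of $\Omega(\log n\log k)$ for $\log^2 n\le k\le n^{O(1)}$ (Theorem 2). It holds already for Set Cover. We include it so that tightness does not depend on a complexity assumption, and our claim of novelty rests on Theorem 1.

Several ingredients come from earlier work. Credits and potentials follow [10], and exponential weights with threshold rounding follow [1, 2]. Distances that mix cost and length are used in [20, 14]. Treating expensive nodes through one shared covering problem comes from [22, 5]. Routing through a hierarchy of online spanners appears in [13], and our linking rule combines greedy spanners [3] with clustering in the spirit of [9].

The main obstacle is that the network is built anew at each length scale, which would cost a third logarithmic factor. We remove this factor with two devices. A two-sample rounding pays the $\log k$ loss of Set Cover once, and only $\log\log k$ per scale. A linking rule with $O(\log^{3/2}k)$ hops lets us use only $O(\frac{\log k}{\log\log k})$ scales.

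**Problem Definition and Notation.** A connected undirected graph $G=(V,E)$ with $n\ge2$ nodes is known in advance. Node $v$ has a rational *opening cost* $f_v\ge0$ and a rational *length* $\ell_v\ge0$. Costs and lengths on edges are modeled by subdividing the edges. For a set of nodes $Q$, we write $f(Q)=\sum_{v\in Q}f_v$, and similarly for other node values.

Demands $(s_i,t_i)$ with $s_i\ne t_i$ arrive one by one and may repeat. Their number $k\ge2$ is unknown. Each demand must be given an $s_i$–$t_i$ path $P_i$ immediately and permanently. The total cost is
$$f\Big(\bigcup_iP_i\Big)+\sum_i\ell(P_i).$$
We call the two terms the *opening cost* and the *routing cost*. Our algorithm may open nodes that it does not use, and may route along walks. Removing this waste only lowers its cost.

An algorithm is $c$-competitive if, for every demand sequence fixed in advance, its expected cost is at most $c$ times the offline optimum $\mathrm{OPT}$.

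In Sections 2–5, we attach to every node a pendant node of zero cost and zero length, called its *port*, and move the demands to the ports. This doubles the number of nodes, which we still denote by $n$. Logarithms written $\log$ are binary.

**Organization.** Section 2 presents the algorithm. Section 3 proves its invariants and bounds the total credit. Sections 4 and 5 bound the routing and opening costs. Section 6 proves the lower bound, and Section 7 lists open questions.

## 2 The Primal-Dual Algorithm

The algorithm runs in *phases*. A phase is given an estimate $B>0$ of the optimum and an upper bound $K\ge16$ on its number of demands. It starts with empty data structures and fresh randomness. Section 2.1 explains how $B$ and $K$ are chosen. Set
$$m=\min\{n,K\},\qquad h=\lceil\log m\rceil,\qquad r=\lceil\sqrt h\,\rceil,\qquad \mu=h+\lceil\ln(2n+1)\rceil,$$
$$\beta=\lceil\sqrt{\log K}\,\rceil,\qquad q=\lfloor\log_\beta(2K)\rfloor+2 .$$
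Then $\mu=O(\log n)$, $\beta\ge2$ and $q=O(\frac{\log K}{\log\log K})$.

The *scales* are the $q$ numbers $\delta=\beta^aB/K$, for $0\le a<q$. The largest exceeds $2B$. The *levels* are $j=0,\dots,h$, and level $j$ has *price* $\tau_j=2^jB/m$. Thus $B\le\tau_h<2B$.

A *class* is a pair $\gamma=(\delta,j)$. In class $\gamma$, node $v$ has *weight* $\ell_v/\delta+f_v/\tau_j$, whether or not it is open. Let $d_\gamma(u,v)$ be the least total weight of the interior nodes of a $u$–$v$ path. Ports have weight zero, so $d_\gamma$ satisfies the triangle inequality on ports.

A demand $(s,t)$ is *active* in $\gamma$ if $d_\gamma(s,t)>2$. At a fixed scale, its active levels form an initial segment. For a port $u$, define its neighborhood and its expensive neighbors by
$$N_\gamma(u)=\{v: d_\gamma(u,v)\le2,\ \ell_v\le\delta\},\qquad S_\gamma(u)=\{v\in N_\gamma(u): f_v>\tau_j\}.$$

Each demand is processed in three steps (Fig. 1).

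```
for each new demand (s,t):
  1. for each scale δ, in increasing order:
       give the demand a budget of μδ;
       if the demand is active in (δ,h) then discard the budget;
       else for each class γ = (δ,j) in which it is active, and u ∈ {s,t}:
              move credit continuously from the budget to y_γ(u)
              until u is settled in γ or the budget is empty;
       if Y > 2μB then end the phase;
       if the budget was not discarded and all these ports are settled
          then δ is the scale of the demand; go to 2;
  2. open R1 ∪ R2 and choose the hubs of s and t;
  3. link the hubs and route the demand.
```
**Fig. 1.** One phase of the algorithm.

**Step 1: Credit.** Each port $u$ holds a *credit* $y_\gamma(u)$ in each class of level less than $h$. All credits start at zero. They define potentials for ports and for nodes:
$$p_\gamma(u)=\sum_{u':\,d_\gamma(u,u')\le6}y_\gamma(u'),\qquad \pi(v)=\sum_{(\gamma,u):\,v\in S_\gamma(u)}y_\gamma(u).$$
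Let $x_v=(e^{\pi(v)/f_v}-1)/n$, with $x_v=0$ if $f_v=0$.

A port $u$ is *crowded* in $\gamma=(\delta,j)$ if $p_\gamma(u)\ge\tau_j/q$. It is *settled* in $\gamma$ if it is crowded or $x(S_\gamma(u))\ge1$. Both properties persist once they hold.

Let $Y$ be the total amount moved to credits or discarded during the phase. A demand that fails at the largest scale makes $Y>2\mu B$. Hence every demand either receives a scale or ends the phase.

**Step 2: Hubs.** At the start of the phase, draw independent exponential variables $\xi_v,\eta_v$ of mean 1 for all nodes. In Step 2, open all nodes currently in
$$R_1=\{v:\xi_v\le3x_v\ln K\}\qquad\text{or}\qquad R_2=\{v:\eta_v\le x_v\ln\ln K\}.$$

Let $\delta$ be the scale of the demand. Two kinds of demands are routed directly and skip the rest of the algorithm.

- A demand that is not active in $(\delta,0)$ uses a path of weight at most 2 in that class.
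- A demand is *unlucky* if, in some active class $\gamma=(\delta,j)$, it has an endpoint $u$ that is not crowded and satisfies $S_\gamma(u)\cap R_1=\emptyset$. It uses a path of weight at most 2 in $(\delta,h)$.

Any other demand has active levels $0,\dots,J$, with $J<h$. In each of these classes $\gamma$, each endpoint $u$ receives a *hub*. Below, "first" refers to a fixed order of the nodes.

- *If $u$ is crowded*, its hub is the first existing *center* of class $\gamma$ within $d_\gamma$-distance 12. If there is none, $u$ becomes a center of class $\gamma$ and is its own hub.
- *If $u$ is not crowded*, its *gate* is the first node $v$ of $S_\gamma(u)\cap R_1$, and its hub is the *proxy* of $v$ in class $\gamma$. The proxy is fixed when $v$ first serves as a gate in $\gamma$. The port $u_0$ using it at that time is its *sponsor*. The proxy is the first node of $S_\gamma(u_0)\cap R_2$ at that time. If this set is empty, we call $v$ *stranded* in $\gamma$, and $v$ is its own proxy.

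Let $H_\gamma$ be the set of hubs of class $\gamma$. Hubs of different classes are treated as distinct objects. Note that $|H_\gamma|\le\min\{n,2K\}\le2m$.

Finally, replace the level-$J$ hub of $t$ by that of $s$. Each endpoint now has a *chain* of hubs $z_0,\dots,z_J$, and the two chains end at the same hub.

**Step 3: Links.** Lemma 4 below specifies a walk, called a *leg*, from an endpoint to each hub of its chain. To buy a *link* between two hubs of a chain means to open both legs.

Each scale has its own links, so we omit $\delta$ and write $H_j$. We maintain two bipartite graphs per level.

- $G_j$ consists of the *short* links, between $H_j$ and $H_{j+1}$.
- $A_j$ records the *long* links into $H_j$. Its other side consists of *groups* of hubs from levels $j-r,\dots,j-1$.

For each of the two chains, start at $j=0$. While $j<J$, let $D$ be the set of vertices within $2r$ edges of $z_j$ in $G_j$, and do one of the following.

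- **Advance**, if $|D|<4^r$. If the distance from $z_j$ to $z_{j+1}$ in $G_j$ exceeds $4r$, buy this link and add it to $G_j$. Set $j\leftarrow j+1$.
- **Jump**, if $|D|\ge4^r$. If $z_j$ has no group yet, it joins a level-$j$ group whose *core* meets $D$, or, if there is none, founds a group with core $D$. Cores never change. Let $j'=\min\{j+r,J\}$. If the distance in $A_{j'}$ from the group of $z_j$ to $z_{j'}$ exceeds $4r$, buy the link $z_jz_{j'}$ and join that group to $z_{j'}$ in $A_{j'}$. Set $j\leftarrow j'$.

Then open the two level-0 legs, and route the demand on a shortest path of open nodes.

**Intuition.** Consider any solution. Let $X_v\in\{0,1\}$ indicate its open nodes, and let $L$ be the length of its path for a demand that is active in $\gamma=(\delta,j)$. Lemma 2 implies that each endpoint $u$ satisfies
$$\frac L\delta+\sum_{v\in N_\gamma(u)}\min\Big\{1,\frac{f_v}{\tau_j}\Big\}X_v\ \ge\ 1 .$$
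The credits are dual multipliers for these inequalities.

Ports that share a cheap neighbor are close to each other. Cheap nodes can therefore be handled by a threshold on the potential, as in metric Facility Location. Ports that share an expensive neighbor may be far apart, so expensive nodes are handled as in Set Cover.

The sample $R_1$ reaches almost every port that needs it. We can afford to open it once, but not to link its nodes at every scale. The sample $R_2$ is cheap enough to link at every scale, but it may miss a $1/\ln K$ fraction of the ports. Proxies make us pay for these misses per gate, regardless of how many ports use the gate.

**Theorem 1.** *For online node-weighted Buy-at-Bulk with $k$ unit demands in an undirected $n$-node graph, the algorithm runs in polynomial time and is $O(\log n\log k)$-competitive against an oblivious adversary.*

### 2.1 Preliminaries

A demand that has a path of zero cost and zero length is routed on it and otherwise ignored. The remaining demands are divided into *epochs*. Epoch $e=2,3,\dots$ contains the next $K=2^{2^e}$ of them.

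In the first phase of an epoch, $B$ is the minimum of $f(P)+\ell(P)$ over the paths $P$ for the epoch's first demand. Thus $0<B\le\mathrm{OPT}$. When a phase ends because $Y>2\mu B$, we double $B$ and process the current demand again in a new phase.

Step 1 uses no randomness and does not depend on Steps 2 and 3. Hence the input alone determines the phases, the scales, the credits and $x$. When bounding the cost of a phase, we take $Y$, $x$, $R_1$ and $R_2$ at their values after its last routed demand. In particular, $Y\le2\mu B$.

The analysis only needs $x(S_\gamma(u))\le2$ while $y_\gamma(u)$ increases. An implementation may therefore overshoot the threshold 1, and can find a stopping point by binary search with polynomial precision. The numbers of classes and phases are polynomial in the input size. The remaining work consists of sampling and shortest-path computations.

### 2.2 Outline of the Analysis

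The credits are approximately dual feasible (Lemma 1). Consequently, an estimate $B\ge\mathrm{OPT}$ is never doubled (Lemma 3). It then suffices to show that every phase has expected cost $O(B\log n\log K)$.

For the routing cost, each demand crosses $O(r^3)$ links, and the scales of the demands sum to $O(\beta B)$ (Lemmas 5 and 6). For the opening cost, the links cost a constant times the total price of the hubs (Lemma 7). This price has expectation $O(\mu B\log K)$ (Lemma 8).

## 3 Basic Properties

**Lemma 1 (Main Invariant).** *Throughout a phase:*

*(a) $\pi(v)\le f_v\ln(2n+1)$ for every node $v$, and $\sum_vf_vx_v\le3Y$.*

*(b) For every class $\gamma=(\delta,j)$ with $j<h$ and every node $v$ with $f_v\le\tau_j$,*
$$\sum_{u:\,v\in N_\gamma(u)}y_\gamma(u)\le\tau_j/q .$$

*Proof.* (a) Raising $y_\gamma(u)$ changes $x_v$ only for $v\in S_\gamma(u)$, and only while $x(S_\gamma(u))\le2$. Hence $x_v\le2$, which is the first claim. The derivative of $\sum_vf_vx_v$ with respect to the credit being raised is $\sum_{v\in S_\gamma(u)}(x_v+1/n)\le3$. This gives the second claim.

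(b) Suppose that $v\in N_\gamma(u)\cap N_\gamma(u')$. Then $v$ has weight at most 2, so $d_\gamma(u,u')\le6$. The sum in (b) is therefore at most $p_\gamma(u)$ for each port $u$ that appears in it. The credit of such a port increases only while $p_\gamma(u)<\tau_j/q$. □

**Lemma 2.** *Let $(s,t)$ be active in $\gamma=(\delta,j)$, let $u\in\{s,t\}$, and let $P$ be an $s$–$t$ path with $\ell(P)\le\delta$. Then*
$$\sum_{v\in P\cap N_\gamma(u)}\min\{1,f_v/\tau_j\}\ge1 .$$

*Proof.* The weight of $P$ exceeds 2. Let $Q$ be the shortest initial segment of $P$, starting at $u$, whose weight exceeds 2. Every node of $Q$ is preceded by weight at most 2 and has length at most $\delta$. Hence $Q\subseteq N_\gamma(u)$.

Lengths contribute at most 1 to the weight of $Q$, so $f(Q)/\tau_j>1$. Truncating each term of this sum at 1 leaves a sum of at least 1. □

Fix an optimal solution for the whole sequence. Let $F^*$ be its set of nodes and $P_i^*$ its paths. Put $\mathrm{Fac}^*=f(F^*)$ and $\mathrm{Len}^*=\sum_i\ell(P_i^*)$.

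**Lemma 3.** *If $B\ge\mathrm{OPT}$, then $Y\le\mu\,\mathrm{Fac}^*+2\mu\,\mathrm{Len}^*\le2\mu B$ throughout the phase.*

*Proof.* Demand $i$ contributes at most $\mu\delta$ to $Y$ at scale $\delta$. Since $\beta\ge2$, its contributions at the scales $\delta<\ell(P_i^*)$ sum to at most $2\mu\,\ell(P_i^*)$.

Now let $\delta\ge\ell(P_i^*)$. As $f(P_i^*)\le B\le\tau_h$, the demand is not active in $(\delta,h)$, and it discards nothing. Lemma 2 applies, with $P=P_i^*$, to all credit that it places at this scale. The total of these contributions over all demands is therefore at most
$$\sum_{v\in F^*}\ \sum_{\gamma=(\delta,j)}\ \sum_{u:\,v\in N_\gamma(u)}y_\gamma(u)\min\{1,f_v/\tau_j\}.$$

Fix $v$. The classes with $f_v>\tau_j$ contribute $\pi(v)\le f_v\ln(2n+1)$, by Lemma 1(a). Every other class contributes at most $f_v/q$, by Lemma 1(b), and only $qh$ classes hold credit. Thus $v$ contributes at most $\mu f_v$. □

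We next construct the legs. The *extra cost* of a walk is the opening cost of its nodes outside the current set $R_1\cup R_2$.

**Lemma 4.** *Let $u$ be an endpoint of a demand of scale $\delta$, with chain $z_0,\dots,z_J$. For every $j$ there is a leg from $u$ to $z_j$ of length at most $14\delta$ and extra cost at most $16\tau_j$. Hence a link whose higher hub has level $j$ has length at most $28\delta$ and extra cost at most $24\tau_j$.*

*Proof.* First consider the hubs before the replacement at level $J$. A hub chosen as a center is reached by a path of weight at most 12.

A hub chosen as a proxy is reached by going from $u$ to its gate, then to the sponsor, and then to the proxy. For a stranded gate only the first part is needed. Each of the three parts has interior weight at most 2. The gate and the proxy belong to $R_1\cup R_2$ and have length at most $\delta$ each. The sponsor is a port.

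In both cases the walk has length at most $12\delta$ and extra cost at most $12\tau_j$.

The demand is not active at level $J+1$. Hence there is a $t$–$s$ path of length at most $2\delta$ and opening cost at most $4\tau_J$. The level-$J$ leg of $t$ is this path followed by the level-$J$ leg of $s$.

Finally, the two legs of a link have extra cost at most $16\tau_j+16\tau_{j-1}=24\tau_j$. □

## 4 Routing Cost

**Lemma 5.** *After a chain is processed, $z_0$ and $z_J$ are joined by a sequence of at most $24r^3$ links of its scale.*

*Proof.* An advance joins $z_j$ to $z_{j+1}$ by at most $4r$ links.

For jumps, observe that every member of a group is within $2r$ links of a vertex of the core. That vertex is within $2r$ links of the founder. Any two members are therefore within $8r$ links of each other.

After a jump, $A_{j'}$ contains a path of at most $4r$ edges from the group of $z_j$ to $z_{j'}$. The path visits at most $2r$ groups, and each of its edges represents a link from a member of a group. Thus $z_j$ and $z_{j'}$ are joined by at most $4r+2r\cdot8r\le20r^2$ links.

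Since $J<h\le r^2$, there are at most $r^2$ advances and at most $\lceil J/r\rceil\le r$ jumps. □

**Lemma 6.** *The routing cost of a phase is $O(B\log n\log K)$.*

*Proof.* Let $\delta_i$ be the scale of demand $i$. If it is routed directly, its path has length at most $2\delta_i$. Otherwise, Lemmas 4 and 5 give an open walk of length at most $28(48r^3+1)\delta_i$.

Either $\delta_i=B/K$, or the demand contributed its entire budget $\mu\delta_i/\beta$ to $Y$ at the preceding scale. Hence
$$\sum_i\delta_i\le B+\beta Y/\mu\le(1+2\beta)B .$$
The routing cost is thus $O(r^3\beta B)=O(h^{3/2}\sqrt{\log K}\,B)$. The lemma follows from $h=O(\log n)$ and $\sqrt h=O(\sqrt{\log K})$. □

## 5 Opening Cost

Let $W=\sum_{\gamma=(\delta,j)}\tau_j|H_\gamma|$ be the total price of the hubs at the end of the phase.

**Lemma 7.** *The total extra cost of the links is at most $240\,W$.*

*Proof.* Fix a scale $\delta$, and let $W_\delta=\sum_j\tau_j|H_j|$. An edge is added to $G_j$ or $A_j$ only when its ends are at distance greater than $4r$. These graphs therefore have no cycle of length at most $4r$. In particular, the non-backtracking walks of length $2r$ from a given vertex are paths with distinct endpoints.

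*Short links.* Suppose that $G_j$ has a nonempty subgraph of minimum degree at least 3. Let $zz'$ be the edge of this subgraph that was bought last, where $z\in H_j$. The subgraph has at least $2^{2r}$ non-backtracking walks of length $2r$ from $z$ that do not start with $zz'$. They are paths, so they avoid $zz'$ altogether and existed before it was bought. At that time we therefore had $|D|\ge4^r$, and the algorithm would have jumped. This is a contradiction.

Repeatedly deleting a vertex of degree at most 2 now shows that $G_j$ has at most $2(|H_j|+|H_{j+1}|)$ edges. Give each link the price of its higher level. Since
$$\sum_j\tau_{j+1}(|H_j|+|H_{j+1}|)\le3W_\delta, \tag{1}$$
the short links have total price at most $6W_\delta$.

*Long links.* The cores of the level-$j$ groups are disjoint subsets of $H_j\cup H_{j+1}$. The number $g_j$ of these groups thus satisfies
$$g_j\le4^{-r}(|H_j|+|H_{j+1}|)\le4^{-r}\cdot4m. \tag{2}$$
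Let $\Gamma_j=\sum_{j-r\le i<j}g_i$ be the number of groups in $A_j$. By (2), $\Gamma_j\le m$.

We claim that $A_j$ has at most $|H_j|+2^r\Gamma_j$ edges. Otherwise, repeatedly delete hubs of degree at most 1 and groups of degree at most $2^r$. A nonempty subgraph remains, in which hubs have degree at least 2 and groups have degree at least $2^r+1$. From any of its groups there are more than $2^{r^2}\ge m$ non-backtracking walks of length $2r$. They end at distinct groups, contradicting $\Gamma_j\le m$.

By the claim, (2) and (1), the long links have total price at most
$$W_\delta+2^r\sum_jg_j\sum_{i=j+1}^{j+r}2^{i}\tau_0\ \le\ W_\delta+4^r\sum_jg_j\tau_{j+1}\ \le\ 4W_\delta .$$

Summing over the scales, all links together have price at most $10W$. By Lemma 4, the extra cost of a link is at most 24 times its price. □

**Lemma 8.** *$\mathbb E[f(R_1)+f(R_2)]=O(\mu B\log K)$ and $\mathbb E[W]=O(\mu B\log K)$.*

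*Proof.* Let $\Phi=\sum_vf_vx_v$. This quantity is deterministic, and $\Phi\le6\mu B$ by Lemma 1(a). An exponential variable of mean 1 is at most $a$ with probability at most $a$. Therefore
$$\mathbb E[f(R_1)]\le3\Phi\ln K,\qquad \mathbb E[f(R_2)]\le\Phi\ln\ln K. \tag{3}$$
This proves the first claim. For the second, note that every hub is a center, a proxy taken from $R_2$, or a stranded gate.

*Centers.* The centers of a class $\gamma=(\delta,j)$ are at pairwise distance greater than 12. The sets of ports within distance 6 of them are therefore disjoint. Each of these sets holds at least $\tau_j/q$ credit of class $\gamma$. Hence all centers together have price at most $qY$.

*Proxies from $R_2$.* A node $v$ can be a gate or a proxy at level $j$ only if $\tau_j<f_v$. The prices of these levels sum to at most $2f_v$. So the proxies from $R_2$ have total price at most $2f(R_2)$ per scale.

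*Stranded gates.* Condition on all variables $\xi_v$. This fixes the unlucky demands, the gates, their sponsors, and the times at which proxies are chosen. None of these depends on the variables $\eta_v$.

When a proxy is chosen, its sponsor $u_0$ is settled but not crowded, so $x(S_\gamma(u_0))\ge1$ at that time. The gate is then stranded with conditional probability
$$\exp\big(-x(S_\gamma(u_0))\ln\ln K\big)\le1/\ln K .$$
The gates of one scale have total price at most $2f(R_1)$. The stranded ones thus have conditional expected price at most $2f(R_1)/\ln K$.

Adding the three contributions and using (3), we obtain
$$\mathbb E[W]\le qY+2q\,\Phi\,(\ln\ln K+3)=O(\mu B\,q\log\log K)=O(\mu B\log K).\qquad\square$$

**Lemma 9.** *The expected opening cost of a phase is $O(B\log n\log K)$.*

*Proof.* Lemmas 7 and 8 account for the two samples and the links. Two kinds of purchases remain.

First, a demand may open two level-0 legs, or a direct path of weight at most 2 at level 0. The extra cost is at most $32\tau_0$ per demand. Moreover, each node contributing to it costs at most $16\tau_0$ and is paid for only once. The total is at most $\min\{32K,16n\}\,\tau_0\le32B$.

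Second, a demand may be unlucky. An endpoint $u$ that is settled but not crowded has $x(S_\gamma(u))\ge1$, so $R_1$ misses $S_\gamma(u)$ with probability at most $K^{-3}$. A demand is therefore unlucky with probability at most $2hK^{-3}\le1/K$. Its path then has opening cost at most $2\tau_h<4B$. The expected total is at most $4B$. □

*Proof of Theorem 1.* By Lemmas 6 and 9, a phase has expected cost $O(B\log n\log K)$. The first estimate of an epoch is at most $\mathrm{OPT}$. By Lemma 3, only estimates below $\mathrm{OPT}$ are doubled. Hence the estimates of an epoch sum to at most $4\,\mathrm{OPT}$.

The value of $\log K$ doubles from one epoch to the next, and the last epoch has $K\le\max\{16,k^2\}$. The expected total cost is therefore $O(\log n\log k)\,\mathrm{OPT}$. □

The standard reduction from general economies of scale (see [7, 8]) gives the following consequence.

**Corollary 1.** *Suppose that node $v$ charges $\varphi_v(a)$ for carrying $a$ unit demands, where $\varphi_v$ is nondecreasing and subadditive, can be evaluated in polynomial time, and has $\varphi_v(0)=0$. There is a randomized polynomial-time algorithm with competitive ratio $O((\log n+\log\log k)\log k)$.*

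*Proof.* In an epoch with bound $K$, replace $v$ by copies indexed by $0\le i\le\log K$. Copy $i$ has opening cost $\varphi_v(2^i)$ and length $\varphi_v(2^i)/2^i$. Copies of adjacent nodes are adjacent. As an endpoint of demands, $v$ is represented by a node of zero cost and length adjacent to its copies.

A copy carrying load $a\ge1$ costs at least $\lceil a/2^i\rceil\varphi_v(2^i)\ge\varphi_v(a)$. By subadditivity, mapping the routes of all epochs back to $G$ does not increase their total cost. Conversely, the copy with $2^i\le a<2^{i+1}$ carries load $a$ at cost at most $3\varphi_v(a)$. Thus each epoch has optimum at most $3\,\mathrm{OPT}$, in a graph with $O(n\log K)$ nodes. Apply Theorem 1 and sum over the epochs. □

## 6 The Lower Bound

**Theorem 2.** *For $\log^2n\le k\le n$, every randomized online algorithm has competitive ratio $\Omega(\log n\log k)$ against an oblivious adversary. This holds regardless of running time, even with a single sink, zero lengths and opening costs in $\{0,1\}$.*

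Demands can be repeated, so the bound extends to $k\le n^{O(1)}$.

We construct an instance of unweighted Set Cover. Its graph has a sink of cost 0, a node of cost 1 for each set, and a node of cost 0 for each element. Each set is adjacent to the sink and to its elements. Connecting an element to the sink requires opening a set that contains it, and this suffices.

The construction uses complementary sets as in [17], and a gradually revealed key in the spirit of [2, 16]. In each round, the algorithm must buy many sets while it learns the difference between two hidden labels. The next bit of the key then makes half of these sets useless in expectation. Notation in this section is independent of the earlier sections.

**The Set System.** Let $g\ge2$, and let $T$ be a positive multiple of $g$. For a binary string $w$, write $w|_p$ for its first $p$ bits.

For each $1\le p\le g$, fix a family $\mathcal P_p$ of at most $2^{3g}$ subsets of $\{0,1\}^p$ with the following property:

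> (∗) For all disjoint $U,U'\subseteq\{0,1\}^p$ with $|U|+|U'|\le g$, some $P\in\mathcal P_p$ avoids $U$ and contains $U'$.

Such a family exists. There are at most $2^{g(g+2)}$ pairs $(U,U')$, and a uniformly random subset works for a given pair with probability at least $2^{-g}$. Hence $2^{3g}$ independent random subsets fail with probability at most $2^{g(g+2)}e^{-4^g}<1$.

There is one set for each triple $(a,\kappa,\lambda)$. Here $a\in\{0,1\}^g$ is its *address*, $\kappa\in\{0,1\}^T$ is its *key*, and its *label* $\lambda$ consists of $T/g$ blocks $\lambda^b\in\{0,1\}^g$.

Identify the *rounds* $\rho=1,\dots,T$ with the pairs $(b,i)$, where $1\le b\le T/g$ and $1\le i\le g$. There is one element for each tuple $(\rho,\kappa',a,\sigma,P)$ with
$$\rho=(b,i),\quad \kappa'\in\{0,1\}^{\rho-1},\quad a_i=0,\quad \sigma\in\{0,1\}^p,\quad P\in\mathcal P_p,\quad 1\le p\le g .$$
Let $a'$ be $a$ with bit $i$ set to 1. The element belongs exactly to the following sets, where $\kappa$ must extend $\kappa'$:

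- the sets $(a,\kappa,\lambda)$ with $\lambda^b|_p\in P$;
- the sets $(a',\kappa,\lambda)$ with $\lambda^b|_p\oplus\sigma\notin P$.

**The Demands.** Draw $\kappa^*\in\{0,1\}^T$ and $\sigma_1,\dots,\sigma_T\in\{0,1\}^g$ uniformly and independently. Round $\rho=(b,i)$ has steps $p=1,\dots,g$. Step $p$ presents the elements $(\rho,\kappa^*|_{\rho-1},a,\sigma_\rho|_p,P)$, for all $a$ with $a_i=0$ and all $P\in\mathcal P_p$.

**Lemma 10.** *Every such sequence can be covered by $2^g$ sets.*

*Proof.* For each address $a$, take the set $(a,\kappa^*,\lambda_a)$ with $\lambda_a^b=\bigoplus_{i:\,a_i=1}\sigma_{(b,i)}$. In round $\rho=(b,i)$ we have $\lambda^b_{a'}\oplus\sigma_\rho=\lambda^b_a$. Whether or not $\lambda_a^b|_p$ lies in $P$, one of the two sets chosen at $a$ and $a'$ contains the element. □

Fix a deterministic algorithm. A set that it has bought is *live* in round $\rho$ if its key extends $\kappa^*|_{\rho-1}$.

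**Lemma 11.** *At the end of each round, the expected number of live sets is at least $2^{g-1}(g-1)/5$.*

*Proof.* Fix $\rho=(b,i)$ and an address $a$ with $a_i=0$. Let $L_p$ and $L'_p$ be the sets of $b$-th label blocks of the live sets with addresses $a$ and $a'$, respectively, after step $p$. The index $p=0$ refers to the start of the round. Put $M=|L_g|+|L'_g|$.

Let $Z_p$ count the strings $w\in\{0,1\}^p$ such that $w$ is a prefix of a member of $L_p$ and $w\oplus\sigma_\rho|_p$ is a prefix of a member of $L'_p$. Clearly $Z_0\le1$.

Suppose that $M\le g$ and $Z_p=0$ for some $p\ge1$. Apply (∗) to the length-$p$ prefixes of $L_p$, and to those of $L'_p$ shifted by $\sigma_\rho|_p$. It yields an element of step $p$ that is not covered, which is impossible. Hence, in all cases,
$$\sum_{p=1}^gZ_p\ge g-M. \tag{4}$$

Next we bound this sum from above. Bit $p$ of $\sigma_\rho$ is uniform and independent of the triple $(L_{p-1},L'_{p-1},\sigma_\rho|_{p-1})$. Condition on this triple, and consider a string $w$ counted by $Z_{p-1}$. Let $c\in\{1,2\}$ be the number of one-bit extensions of $w$ among the prefixes of $L_{p-1}$. Define $c'$ in the same way for $w\oplus\sigma_\rho|_{p-1}$ and $L'_{p-1}$.

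Each of the $cc'$ pairs of extensions differs by $\sigma_\rho|_p$ with probability $1/2$. Before the purchases of step $p$, the extensions of $w$ therefore contribute to $Z_p$ an expected amount of
$$cc'/2\le1/2+(c-1)+(c'-1).$$
Each string added to either list during the step increases $Z_p$ by at most 1.

Let $\nu_p$ be the number of strings added in step $p$. Let $\phi_{p}$ be the number of nodes with two children at depth $p-1$ in the prefix trees of $L_g$ and $L'_g$. We have shown that
$$\mathbb E[Z_p]\le\tfrac12\mathbb E[Z_{p-1}]+\mathbb E[\phi_p]+\mathbb E[\nu_p].$$
The two trees have $M$ leaves in total, so $\sum_p\phi_p\le M$. Also $\sum_p\nu_p\le M$. Summing over $p$ gives $\sum_{p=1}^g\mathbb E[Z_p]\le1+4\,\mathbb E[M]$.

Together with (4), this yields $\mathbb E[M]\ge(g-1)/5$. The lemma follows by summing over the $2^{g-1}$ disjoint pairs $\{a,a'\}$. □

*Proof of Theorem 2.* The demands of rounds $1,\dots,\rho$ are independent of bit $\rho$ of $\kappa^*$. So a set that is live at the end of round $\rho$ has, with probability $1/2$, a key that first differs from $\kappa^*$ at bit $\rho$. A set has this property for at most one round.

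By Lemma 11, every deterministic algorithm buys at least $T2^g(g-1)/20$ sets in expectation. Averaging over the coins of a randomized algorithm and using Lemma 10, we find a fixed sequence on which its ratio is at least $T(g-1)/20$.

There are $2^{g+2T}$ sets and at most $2^{T+5g}$ elements, so the graph has at most $2^{7T}$ nodes. There are at most $T2^{5g}$ demands.

We may assume that $n$, and hence $k$, is large. Take $g=\lfloor(\log k)/10\rfloor$, and let $T$ be the largest multiple of $g$ not exceeding $(\log n)/7$. Since $k\le n$, we have $T\ge(\log n)/14$. Since $\log n\le\sqrt k$, we have $T2^{5g}\le k$. Pad the instance with pendant nodes and repeated demands to reach exactly $n$ and $k$. The ratio is $\Omega(\log n\log k)$. □

## 7 Conclusions

For $\log^2n\le k\le n^{O(1)}$, online node-weighted Buy-at-Bulk with unit demands has randomized competitive ratio $\Theta(\log n\log k)$, and this ratio is attained in polynomial time. One system of credits governs both parts of the algorithm. It acts through thresholds on cheap nodes and through exponential weights on expensive ones.

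Two questions remain. First, the proof of Lemma 8 needs the sponsors to be independent of the second sample. We do not know whether a deterministic algorithm achieves $O(\log^2n)$ for polynomially many demands. Second, when $k$ is superpolynomial in $n$, our upper bound keeps growing with $k$, while the lower bound stays at $\Omega(\log^2n)$. A ratio of $O(\log^2n)$ for every $k$ would also cover demands of arbitrary integer sizes.

## References

1. N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. A General Approach to Online Network Optimization Problems. *ACM Trans. on Algorithms*, 2(4):640–660, 2006.
2. N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The Online Set Cover Problem. *SIAM J. on Computing*, 39(2):361–370, 2009.
3. I. Althöfer, G. Das, D. Dobkin, D. Joseph, and J. Soares. On Sparse Spanners of Weighted Graphs. *Discrete & Computational Geometry*, 9:81–100, 1993.
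4. B. Awerbuch and Y. Azar. Buy-at-Bulk Network Design. *Proc. of FOCS '97*, 1997.
5. S. Borst, M. Eliáš, and M. Venzin. Stronger Adversaries Grow Cheaper Forests: Online Node-Weighted Steiner Problems. *Proc. of SODA '25*, 2025.
6. S. Borst and M. Venzin. To Buy or Not to Buy: Deterministic Rent-or-Buy Problems on Node-Weighted Graphs. arXiv:2507.08698, 2025.
7. D. Chakrabarty, A. Ene, R. Krishnaswamy, and D. Panigrahi. Online Buy-at-Bulk Network Design. *Proc. of FOCS '15*, 2015. arXiv:1509.03212.
8. C. Chekuri, M. Hajiaghayi, G. Kortsarz, and M. Salavatipour. Approximation Algorithms for Nonuniform Buy-at-Bulk Network Design. *SIAM J. on Computing*, 39(5):1772–1798, 2010.
9. M. Elkin and D. Peleg. $(1+\varepsilon,\beta)$-Spanner Constructions for General Graphs. *SIAM J. on Computing*, 33(3):608–631, 2004.
10. D. Fotakis. A Primal-Dual Algorithm for Online Non-Uniform Facility Location. *J. of Discrete Algorithms*, 5(1):141–148, 2007.
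11. D. Fotakis. On the Competitive Ratio for Online Facility Location. *Proc. of ICALP '03*, LNCS 2719, pp. 637–652, 2003.
12. I. Gholami and M. Hajiaghayi. Nonuniform Buy-at-Bulk Network Design: Tight Approximation and LP Integrality Gap. arXiv:2611.06894, 2026.
13. A. Gupta, R. Ravi, K. Talwar, and S. W. Umboh. LAST but not Least: Online Spanners for Buy-at-Bulk. *Proc. of SODA '17*, 2017. arXiv:1611.00052.
14. B. Haeupler, D. E. Hershkowitz, and G. Zuzic. Tree Embeddings for Hop-Constrained Network Design. *Proc. of STOC '21*, 2021.
15. M. Hajiaghayi, V. Liaghat, and D. Panigrahi. Online Node-Weighted Steiner Forest and Extensions via Disk Paintings. *Proc. of FOCS '13*, 2013.
16. S. Korman. *On the Use of Randomization in the Online Set Cover Problem*. Master's thesis, Weizmann Institute of Science, 2004.
17. C. Lund and M. Yannakakis. On the Hardness of Approximating Minimization Problems. *J. of the ACM*, 41(5):960–981, 1994.
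18. A. Meyerson. Online Facility Location. *Proc. of FOCS '01*, pp. 426–431, 2001.
19. A. Meyerson. Online Algorithms for Network Design. *Proc. of SPAA '04*, 2004.
20. A. Meyerson, K. Munagala, and S. Plotkin. Cost-Distance: Two Metric Network Design. *Proc. of FOCS '00*, 2000.
21. V. Nagarajan and X. Shen. Online Covering with Sum of $\ell_q$-Norm Objectives. arXiv:1705.02194, 2017.
22. J. Naor, D. Panigrahi, and M. Singh. Online Node-Weighted Steiner Tree and Related Problems. *Proc. of FOCS '11*, 2011.
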